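\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\sech}{sech}

\title{Sharp Size of the Loss Jump in Solving PDEs with Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network fitted to the solution of a partial differential equation (PDE) can lose much of its accuracy once the data loss is replaced by the model loss. Wang, Zhang, Zhang and Xu reported this loss jump and derived a frequency-domain equation for infinitely wide two-layer networks on the Poisson problem. That equation leaves open whether a jump occurs and how large it is. We solve the dynamics after the switch to leading order, for linear operators of any order $q\ge2$, in any dimension $d$ and at any bias variance. The leading term comes from the boundary flux of the pre-training error. In the worst case, an error $\eps$ grows to exactly the order $\eps^{1-(2q-1)/(2k+d-1)}$ for the $\ReLU^k$ activation and $\eps\log^{(10q-5)/4}(1/\eps)$ for $\tanh$. For $\ReLU^k$ in one dimension, the jump occurs almost surely over the initialization for every smooth target: after pre-training for time $T$, the error is multiplied by a factor of order $T^{(2q-1)/(4k)}$, and we identify its limiting shape.
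\end{abstract}

\section{Introduction}

Neural PDE solvers can be trained on observed values of the solution (data loss) or on the residual of the equation (model loss). It is natural to use the first as a warm start for the second. Wang, Zhang, Zhang and Xu \cite{wang2024} found that the error then rises sharply, even with a small learning rate. Their Theorem~1 writes the training equation of an infinitely wide two-layer network for the Poisson problem in the frequency domain, using the large-bias-variance calculation of \cite{luo2022}. From it they read off a convergence rate for each frequency, and they propose the change in these rates as an explanation of the jump.

Other studies have examined how a differential operator changes the spectrum of the neural tangent kernel \cite{jacot,wyp,deryck,gan} or of the Gram matrix of a shallow network \cite{he}. Closest to the theorem of \cite{wang2024} is the recent work of Molina et al.\ \cite{molina}, who obtain frequency-domain equations for general constant-coefficient operators while neglecting the boundary terms from integration by parts. To our knowledge, no earlier result proves that the jump occurs or determines its size.

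Boundary effects, on the other hand, are classical in smoothing. Rice and Rosenblatt \cite{rice} showed that they dominate the bias of a smoothing spline, and Silverman \cite{silverman} analyzed splines by rescaling to a constant-coefficient problem. In one dimension, ReLU kernels are also known to invert differential operators \cite{he,macia}. Our analysis of pre-training uses these ideas.

In this work we pass from the training equation to its solution. Theorem~\ref{thm:main} gives every Fourier coefficient of the error after the switch, up to a lower-order remainder, together with matching upper and lower bounds on the jump. It covers both activations and all the linear equations tested in \cite{wang2024}, and it needs no limit in the bias variance. Theorem~\ref{thm:flow} shows that gradient-flow pre-training produces errors that jump. Theorem~\ref{thm:as} gives an almost sure limit for $\ReLU^k$ in one dimension. The proofs are in the appendices.

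\section{Training with Data Loss and Model Loss}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nu$. For evolution equations, physical time is one of the coordinates. We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(\Omega)$ and $H^j(\Omega)$. We put $\cF[v](\xi)=\int_\Omega v(x)e^{-2\pi i\xi\cdot x}dx$ and write $\hat f$ for the transform over $\R^d$. The relation $\asymp$ means equality up to positive constant factors.

The network is $m^{-1/2}\sum_{i\le m}a_i\sigma(w_i\cdot x+b_i)$. Its parameters are initialized independently with $a\sim N(0,\sigma_a^2)$, $w\sim N(0,\sigma_w^2I)$ and $b\sim N(0,\sigma_b^2)$, where the variances are arbitrary positive numbers. All parameters are trained. As in \cite{wang2024}, we study the infinite-width gradient flow, whose kernel is
\[
K(x,y)=\E_{w,b}[\Psi(x)\cdot\Psi(y)],\qquad
\Psi(x)=\big(\sigma(z),\ \sigma_a\sigma'(z),\ \sigma_a\sigma'(z)x\big)\big|_{z=w\cdot x+b}.
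\]
Its reproducing kernel Hilbert space $\cH$ consists of the functions $\E[c(w,b)\cdot\Psi]$ on $\Omega$, normed by the smallest $(\E|c|^2)^{1/2}$. Throughout, $u_0$ is the exact solution and $v=u-u_0$ is the error. Thus $\|v\|_\cH$ is the distance in parameter space to an exact fit.

\subsection{Data loss}

Under the data loss $\frac12\|v\|^2$, the error follows $\partial_tv=-Av$, where
\[
Av=\int_\Omega K(\cdot,y)v(y)\,dy,\qquad \langle Av,h\rangle_\cH=\int_\Omega vh .
\]
We describe the networks pre-trained to accuracy $\eps\in(0,1/e)$ by the set
\[
\cV_\eps=\{v\in\cH:\ \|v\|_\cH\le1,\ \|v\|\le\eps\}.
\]
By the spectral theorem, $e^{-TA}$ maps the unit ball of $\cH$ into $\cV_{T^{-1/2}}$.

\subsection{Model loss}

Let $\cL=\sum_{|\alpha|\le q}c_\alpha\partial^\alpha$ have order $q\ge2$ and real coefficients in $C^\infty(\R^d)$. Put $p(x,\xi)=\sum_{|\alpha|=q}c_\alpha(x)\xi^\alpha$. The model loss is $\frac12\cE(v,v)$, where
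\[
\cE(v,h)=\int_\Omega\cL v\,\cL h+\gamma\int vh\,d\rho,\qquad\gamma>0 .
\]
We make three assumptions throughout.
\begin{enumerate}
\item The activation is $\tanh$, or $\ReLU^k$ with an integer $k\ge q+1$.
\item The measure $\rho$ on $\bar\Omega$ satisfies $\int f^2d\rho\le C\|f\|_1^2$. This allows surface measure on any part of $\partial\Omega$ and, if $d=1$, any finite set of supervised points.
\item The boundary is real-analytic (for example, flat) near some point $x_0$ with $p(x_0,\nu(x_0))\ne0$. If $d=1$, this says that $c_q\ne0$ at an endpoint $x_0$.
\end{enumerate}
The error follows
\begin{equation}\label{eq:flow}
\partial_tv=-Bv,\qquad Bv=\int_\Omega\cL_yK(\cdot,y)\,\cL v(y)\,dy+\gamma\int K(\cdot,y)v(y)\,d\rho(y),
\end{equation}
and $\langle Bv,h\rangle_\cH=\cE(v,h)$. Both $A$ and $B$ are bounded, self-adjoint and nonnegative on $\cH$. Finite sets of collocation points are treated in Section~\ref{sec:grid}.

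\section{Frequency Dynamics for NN after Switching Loss}

Theorem~1 of \cite{wang2024} evaluates the Fourier transform of the sampled form of \eqref{eq:flow} for $\cL=\Delta$ and large $\sigma_b$. To obtain a rate for each frequency, one then treats the second derivative as multiplication by $-4\pi^2\xi^2$. Nonnegative rates alone cannot produce a jump, because every Fourier coefficient would decrease. On an interval, however,
\[
\cF[v''](\xi)=-4\pi^2\xi^2\cF[v](\xi)+\sum_{y\in\partial\Omega}\nu(y)\big(v'(y)+2\pi i\xi v(y)\big)e^{-2\pi i\xi y},
\]
and we shall see that the term with $v'(y)$ drives the jump. For a general operator, define the boundary flux and the response to it by
\[
\cN v=\sum_{|\alpha|=q}\ \sum_{i:\,\alpha_i>0}\frac{\alpha_i}{q}\,c_\alpha\nu_i\,\partial^{\alpha-e_i}v,
\qquad
G_t(\cdot,y)=\int_0^te^{-\tau B}\cL_yK(\cdot,y)\,d\tau .
\]
For $\cL=\Delta$ we have $\cN v=\partial_\nu v$. The thinnest boundary layer available at accuracy $\eps$ turns out to have width
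\[
\delta=\delta(\eps)=\begin{cases}\eps^{1/s},\quad s=k+\frac{d-1}2,&\sigma=\ReLU^k,\\[2pt] \big(\log(1/\eps)\big)^{-5/2},&\sigma=\tanh.\end{cases}
\]

\begin{theorem}[Dynamics and size of the loss jump]\label{thm:main}
Let $v\in\cH$ be the error at the switch, and let $v(t)=e^{-tB}v$.

(i) For all $t\ge0$ and $\xi\in\R^d$,
\begin{equation}\label{eq:main}
\cF[v(t)](\xi)=\cF[v](\xi)-\int_{\partial\Omega}\cF[G_t(\cdot,y)](\xi)\,\cN v(y)\,dS(y)+\cF[r_t](\xi),
\end{equation}
where $\|r_t\|_\cH\le Ct\|v\|_{q-1}$. For $v\in\cV_\eps$ this is at most $Ct\,\eps\delta^{1-q}$. The constants do not depend on $v$, $t$ or $\eps$.

(ii) For every fixed $t>0$ and almost every fixed $\xi$, as $\eps\to0$,
\[
\sup_{v\in\cV_\eps}|\cF[v(t)](\xi)|\ \asymp\ \sup_{v\in\cV_\eps}\|v(t)\|\ \asymp\ \sup_{v\in\cV_\eps}\|v(t)-v\|_\cH\ \asymp\ \eps\,\delta^{\frac12-q}.
\]

(iii) Suppose that $d=1$, $\cL v=v''$, and $\rho$ consists of unit masses at the two endpoints. Then
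\[
\sup_{t\ge0}\|v(t)\|\le C\big(\|v\|_1+\|\cN v\|_{L^2(\partial\Omega)}\big),
\]
which is at most $C\eps\delta^{-3/2}$ on $\cV_\eps$.
\end{theorem}

The remainder in \eqref{eq:main} is smaller than the worst-case jump by a factor $\delta^{1/2}$. The amplification $\delta^{1/2-q}$ is unbounded, although the model loss decreases and there is no step size. Moreover, for an error that attains this order, the added error $v(t)-v$ has comparable norms in $L^2$ and in $\cH$. It is therefore a low-frequency function, in agreement with the overall shift of the prediction observed in \cite{wang2024}.

For the Poisson, heat, diffusion and wave equations, $q=2$. In the last three cases $x_0$ can be taken on a lateral side of the space-time rectangle. The worst error after the switch has order
\[
\eps\log^{15/4}(1/\eps)\quad\text{for }\tanh,\qquad\qquad \eps^{1-3/(d+5)}\quad\text{for }\ReLU^3 .
\]

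\section{Loss Jump after Gradient-Flow Pre-training}

We now train with the data loss for time $T$ and then with the model loss for time $t$. The error is $v(T,t)=e^{-tB}e^{-TA}v_0$, and at the switch $\|v(T,0)\|\le T^{-1/2}\|v_0\|_\cH$.

\subsection{General dimension}

\begin{theorem}[Jump after pre-training]\label{thm:flow}
Fix $t>0$ and let $J(T)=T^{1/2}\sup_{\|v_0\|_\cH\le1}\|v(T,t)\|$. As $T\to\infty$, we have $J(T)\asymp T^{(2q-1)/(4s)}$ for $\ReLU^k$. For $\tanh$,
\[
J(T)\le C(\log T)^{(10q-5)/4},\qquad \limsup_{T\to\infty}\frac{J(T)}{(\log T)^{(10q-7)/4}}>0 .
\]
For both activations, $\limsup_{T\to\infty}\|v(T,t)\|/\|v(T,0)\|=\infty$ for all $v_0$ in a dense $G_\delta$ subset of $\cH$.
\end{theorem}

\subsection{Random initialization in one dimension}

Let $d=1$ and $\sigma=\ReLU^k$. The initial output $u_{\rm init}$ is the centered Gaussian process with covariance $\sigma_a^2\E[\sigma(wx+b)\sigma(wy+b)]$. Define smooth positive functions $P_j$ and $D$ by
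\[
P_j(z)\,dz=\E\big[w^{2j};\,-b/w\in dz\big],\qquad D(x)=(k!\,\sigma_a)^2(1+x^2)P_{k-1}(x).
\]
Let $Q(\zeta)=\sum_{j=0}^kQ_j\zeta^{k-j}$ be the Butterworth polynomial, that is, the monic polynomial whose roots are those of $1+(-1)^k\zeta^{2k}$ with negative real part. All $Q_j$ are positive.

\begin{theorem}[Almost sure jump]\label{thm:as}
Let $u_0\in H^{k+1}(\Omega)$, $v_0=u_{\rm init}-u_0$ and $\vartheta=(k-q+1)/(2k)$. There are nondegenerate Gaussian variables $\beta(y)$, $y\in\partial\Omega$, such that almost surely the following holds as $T\to\infty$. We have $\|v(T,0)\|\asymp T^{-(2k+1)/(4k)}$, while
\[
T^{\vartheta}v(T,t)\longrightarrow V_t=-\frac{Q_{q-1}}{\Gamma(1-\vartheta)}\sum_{y\in\partial\Omega}\frac{\nu(y)^{k-q}c_q(y)\beta(y)}{D(y)^{\vartheta}}\,G_t(\cdot,y)
\]
in $L^2(\Omega)$, locally uniformly in $t\ge0$. For every $t>0$ we have $V_t\ne0$, and hence
\[
\frac{\|v(T,t)\|}{\|v(T,0)\|}\asymp T^{(2q-1)/(4k)} .
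\]
The implied constants may depend on the realization.
\end{theorem}

As an example, take the Dirichlet Poisson problem of \cite{wang2024}, with $u_0=\sin x+\sin10x$ and the cubic activation. The error has order $T^{-7/12}$ at the switch and order $T^{-1/3}$ at any fixed later time. By Theorem~\ref{thm:main}(iii) and the bounds in Appendix~\ref{app:as}, its maximum over all $t\ge0$ also has order $T^{-1/3}$. The data loss thus jumps by a factor of order $\sqrt T$.

\subsection{Finite training sets}\label{sec:grid}

Replace the integrals in the losses by quadrature rules with positive weights and error at most $\eta\|f\|_{C^{0,1/2}(\bar\Omega)}$ on an integrand $f$. Since $\cH$ embeds in $C^{q,1/2}(\bar\Omega)$ (Appendix~\ref{app:main}), the operators $A$ and $B$ change by $O(\eta)$ in norm, and they remain nonnegative. By Duhamel's formula, the two flows change by $O(T\eta)$ and $O(t\eta)$ in operator norm on $\cH$. Hence Theorem~\ref{thm:main}(ii) holds for sampled losses when $\eta\le\eps$. The rates in Theorems~\ref{thm:flow} and~\ref{thm:as} hold when $\eta\le T^{-2}$.

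\section{Discussion}

The data loss controls the error in $L^2$, but it allows a thin boundary layer with a large flux. The model loss turns this flux into a smooth error across the domain. This suggests a remedy. If $\cH$ embeds in $H^{2q}(\Omega)$, as it does for $\tanh$, then $q$ integrations by parts in $\cE(v,h)$ give
\[
\|v(t)-v\|_\cH\le Ct\Big(\|v\|+\|v\|_{L^2(\rho)}+\sum_{|\alpha|<q}\|\partial^\alpha v\|_{L^2(\partial\Omega)}\Big).
\]
So pre-training that brings all these terms below $\eps$ keeps the error $O(\eps)$ on bounded time intervals, whatever its frequency content.

Our results concern linear equations and the infinite-width gradient flow. They do not cover Adam, feature learning or the Burgers equation. For $\tanh$, Theorem~\ref{thm:main} is sharp, but Theorem~\ref{thm:flow} leaves a gap of $\sqrt{\log T}$ and gives its lower bound only along a sequence. We have no almost sure limit for $\tanh$ or for $d\ge2$.

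\begin{thebibliography}{99}
\bibitem{wang2024} Z. Wang, L. Zhang, Z. Zhang, Z.-Q. J. Xu. Loss jump during loss switch in solving PDEs with neural networks. arXiv:2405.03095, 2024.
\bibitem{luo2022} T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. On the exact computation of linear frequency principle dynamics and its generalization. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{wyp} S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. \emph{J. Comput. Phys.} 449, 2022.
\bibitem{deryck} T. De Ryck, F. Bonnet, S. Mishra, E. de B\'ezenac. An operator preconditioning perspective on training in physics-informed machine learning. arXiv:2310.05801, 2023.
\bibitem{gan} W. Gan, Y. Li, Q. Lin, Z. Shi. Neural tangent kernel of neural networks with loss informed by differential operators. arXiv:2503.11029, 2025.
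\bibitem{he} R. Y. He, Y. Liang, H. Zhao, Y. Zhong. What can one expect when solving PDEs using shallow neural networks? arXiv:2510.27658, 2025.
\bibitem{molina} J. Molina, P. Perdikaris, M. Petrache, M. Courdurier, F. Sahli Costabal. Operator-informed initialization for Fourier features physics-informed neural networks. arXiv:2610.03378, 2026.
\bibitem{rice} J. Rice, M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11:141--156, 1983.
\bibitem{silverman} B. W. Silverman. Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12:898--916, 1984.
\bibitem{macia} F. Maci\`a, S. Nakamura. Mathematical analysis of one-layer neural network with fixed biases, a new activation function and other observations. arXiv:2604.07715, 2026.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
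\bibitem{natterer} F. Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{hst} E. Hille, G. Szeg\H{o}, J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.} 3, 1937.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{roynette} B. Roynette. Mouvement brownien et espaces de Besov. \emph{Stochastics Stochastics Rep.} 43, 1993.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $R$ with $\Omega\subset\{|x|<R\}$. We use Sobolev extension, embedding and interpolation on Lipschitz domains, and the trace inequality
\begin{equation}\label{eq:trace}
\|f\|_{L^2(\partial\Omega)}^2\le C\|f\|\,\|f\|_1 .
\end{equation}
The first lemma is a version of a known description of ReLU-type kernels (see \cite{bach} for the sphere).

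\begin{lemma}[Function space for $\ReLU^k$]\label{lem:sob}
For $\sigma=\ReLU^k$, we have $\cH=H^s(\Omega)$ with equivalent norms. The kernel $\E[\sigma(w\cdot x+b)\sigma(w\cdot y+b)]$ has the space $H^{s+1}(\Omega)$.
\end{lemma}

\begin{proof}
Extend $\mu\in L^2(\Omega)$ by zero, and let $\mu_\omega$ be its Radon transform in the direction $\omega$. Substituting $w=r\omega$ and $b=-rz$ gives
\[
I_j(\mu):=\E\Big|\int(w\cdot x+b)_+^j\mu\,dx\Big|^2=\int_{S^{d-1}}\int_\R|F_\omega(z)|^2P_j(z)\,dz\,d\omega,
\qquad F_\omega(z)=\int(y-z)_+^j\mu_\omega(y)\,dy,
\]
where $P_j$ is positive and continuous and $\int(1+z^{2j})P_j<\infty$. The function $F_\omega$ vanishes for $z>R$ and is a polynomial of degree at most $j$ for $z<-R$. So the inner integral is comparable to $\|F_\omega\|^2_{L^2(-R-1,R+1)}$.

This in turn is comparable to $\|\mu_\omega\|^2_{H^{-j-1}(\R)}$. One inequality follows from $F_\omega^{(j+1)}=\pm j!\,\mu_\omega$ and a cutoff. The other follows by duality, since $(j+1)$-fold integration maps $L^2$ to $H^{j+1}$ on a bounded interval.

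For functions supported in a fixed ball and any real $\alpha$, one has $\int\|\mu_\omega\|^2_{H^{\alpha+(d-1)/2}(\R)}d\omega\asymp\|\mu\|^2_{H^\alpha(\R^d)}$ \cite[Theorem II.5.1]{natterer}; this is trivial for $d=1$. Hence $I_k(\mu)\asymp\|\mu\|^2_{H^{-s-1}(\R^d)}$, and
\[
\iint K(x,y)\mu(x)\mu(y)=I_k(\mu)+k^2\sigma_a^2\Big(I_{k-1}(\mu)+\sum_iI_{k-1}(x_i\mu)\Big)\asymp\|\mu\|^2_{H^{-s}(\R^d)} .
\]
The two sides are the squared norms of $\mu$ as a functional on $\cH$ and on $H^s(\Omega)$. A Hilbert space embedded in $L^2(\Omega)$ is determined by this dual norm, which proves both claims.
\end{proof}

For $\tanh$, the Cauchy--Schwarz inequality shows that $\cH$ embeds in every $C^j(\bar\Omega)$. So for both activations $\cH$ embeds in $H^{q+1}(\Omega)\cap C^{q,1/2}(\bar\Omega)$. In particular, $\cL_yK(\cdot,y)$ represents the functional $h\mapsto\cL h(y)$ and is continuous in $y$ with values in $\cH$.

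\begin{lemma}[Inverse inequality for $\tanh$]\label{lem:inv}
For each integer $j\ge0$ there is $C$ such that, for all $L\ge1$ and $v\in\cH$,
\[
\|v\|_{j+1}\le CL^{5/2}\big(\|v\|_j+e^{-L}\|v\|_\cH\big).
\]
\end{lemma}

\begin{proof}
Let $v=\E[c\cdot\Psi]$ with $\E|c|^2=1$. Put $W=C_0\sqrt L$ and $v_1=\E[c\cdot\Psi\,1_{|w|\le W}]$. For $C_0$ large, the Gaussian tail gives $\|v-v_1\|_{j+1}\le Ce^{-L}$.

Since $\tanh$ and $\tanh'$ are bounded on $|\operatorname{Im}z|\le1$, the function $v_1$ is holomorphic and bounded by $C$ within complex distance $1/W$ of $\Omega$. Let $g=\partial^\alpha v_1$ with $|\alpha|\le j$. Let $I\subset\Omega$ be a segment with direction $e$ and length between $1/(8W)$ and $1/(4W)$. By Cauchy's estimates, the degree-$N$ Taylor polynomial of $g|_I$ at the midpoint approximates it in $C^1(I)$ within $CW^{j+1}2^{-N}$. This is at most $e^{-L}$ for some $N\le CL$. Polynomials $P$ of degree $N$ satisfy Markov's inequality $\|P'\|_{L^2(I)}\le CN^2|I|^{-1}\|P\|_{L^2(I)}$ \cite{hst}. Therefore
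\[
\int_I|\partial_eg|^2\le CL^5\int_I\big(g^2+e^{-2L}\big).
\]
By subdivision, this also holds for every longer segment in $\Omega$.

The Lipschitz domain $\Omega$ is a finite union of open pieces, each with $d$ linearly independent directions $e$ such that every point of the piece lies on a segment in $\Omega$ with direction $e$ and a fixed length $r_0$. Take $C_0\ge1/r_0$. For each such $e$, sum over the maximal segments in $\Omega$ of length at least $r_0$ and apply Fubini's theorem. This gives $\|\nabla g\|\le CL^{5/2}(\|g\|+e^{-L})$, and the lemma follows.
\end{proof}

Use interpolation for $\ReLU^k$, and iterate Lemma~\ref{lem:inv} with $L=\log(1/\eps)$ for $\tanh$. Together with \eqref{eq:trace}, this shows that every $v\in\cV_\eps$ satisfies
\begin{equation}\label{eq:bern}
\|v\|_j\le C\eps\delta^{-j}\quad(0\le j\le q),\qquad \|\cN v\|_{L^2(\partial\Omega)}\le C\eps\delta^{\frac12-q}.
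\end{equation}

\begin{lemma}[Band-limited approximation for $\tanh$]\label{lem:band}
For each integer $j\ge0$ there is $C$ with the following property. Let $L\ge1$, and let $f$ be real, with $\hat f$ supported in $|\xi|\le L^{3/2}$ and $\|\hat f\|_{L^1}\le e^L$. Then some $h\in\cH$ satisfies $\|h\|_\cH\le e^{CL}$ and $\|h-f\|_j\le e^{-L}$. In particular, $\cH$ is dense in $H^j(\Omega)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a functional of norm one on $H^j(\Omega)$, and let $\eta\le C$ be its norm on $\cH$. Put $W=\sqrt L$ and $F(w,b)=\mu(\sech^2(w\cdot x+b))$. Since $\sigma_a\sech^2$ is a component of $\Psi$, we have $\E F^2\le C\eta^2$.

On the set $|w|\le W+1$, $|b|\le RW+3$, the Gaussian density is at least $e^{-CL}$, and $|F|+|\nabla F|\le CW^j$. On unit balls of $\R^{d+1}$ one has $\|F\|_\infty\le C\|F\|_{L^2}^{\alpha_1}\|F\|_{C^1}^{1-\alpha_1}$ with $\alpha_1=2/(d+3)$. Hence
\begin{equation}\label{eq:box}
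|F(w,b)|\le e^{CL}\eta^{\alpha_1}\qquad(|w|=W,\ |b|\le RW+2).
\end{equation}

To reach larger $b$, fix $|w|=W$ and set $\zeta=e^{-2(b-RW)}$ and $X(x)=e^{-2(w\cdot x+RW)}\in(0,1]$. Then
\[
F/\zeta=\mu\big(4X(1+\zeta X)^{-2}\big).
\]
This function of $\zeta$ is holomorphic and bounded by $CW^j$ on $|\zeta|\le1/2$. By \eqref{eq:box}, it is bounded by $e^{CL}\eta^{\alpha_1}$ on $[e^{-4},e^{-2}]$. The two-constants theorem, in the disc slit along this interval, bounds it by $e^{CL}\eta^{\alpha_2}$ on $[0,e^{-2}]$. Here $\alpha_2\in(0,\alpha_1]$ depends only on $d$. Negative $b$ is covered by $F(w,b)=F(-w,-b)$. Thus $\int_\R|F(w,b)|\,db\le e^{CL}\eta^{\alpha_2}$.

Now
\[
\int_\R F(w,b)e^{-i\tau b}\,db=\frac{\pi\tau}{\sinh(\pi\tau/2)}\,\mu(e^{i\tau w\cdot x}).
\]
Taking $|\tau|\le2\pi L$ gives $|\mu(e^{2\pi i\xi\cdot x})|\le e^{CL}\eta^{\alpha_2}$ for all $|\xi|\le L^{3/2}$. By Fourier inversion and Young's inequality,
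\[
|\mu(f)|\le e^{(C+1)L}\eta^{\alpha_2}\le e^{C'L}\eta+e^{-L}.
\]
The right side is the support function, evaluated at $\mu$, of the set $\{h+g:\|h\|_\cH\le e^{C'L},\ \|g\|_j\le e^{-L}\}$. This set is convex and weakly compact in $H^j(\Omega)$, so it contains $f$ by the Hahn--Banach theorem.
\end{proof}

\begin{lemma}[Boundary layers]\label{lem:layer}
For either activation, let $\psi:\partial\Omega\to\mathbb C$ be continuous with $\psi(x_0)\ne0$. There is $c>0$ such that, for all small $\eps$, some $v\in\cV_\eps$ satisfies $|\int_{\partial\Omega}\psi\,\cN v|\ge c\,\eps\delta^{\frac12-q}$.
\end{lemma}

\begin{proof}
Choose $r$ so that, near the closed ball $\bar B(x_0,3r)$, we have $\Omega=\{\varrho>0\}$ with $\varrho$ analytic and $\nabla\varrho\ne0$. Shrink $r$ so that, on the boundary in this ball, $\psi\,p(x,\nu)$ differs from its value at $x_0$ by at most half the modulus of that value. Put $\Omega_0=\bar\Omega\cap\bar B(x_0,r)$.

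Consider $f=\chi\,Y(\varrho/\eta)$ with $\eta\to0$. Here $Y$ is smooth, $Y\in L^2(0,\infty)$ and $Y^{(q-1)}(0)\ne0$. The cutoff $0\le\chi\le1$ equals one on $\Omega_0$, is supported in $B(x_0,2r)$, and satisfies $\partial^\alpha\chi=o(\eta^{-|\alpha|})$ for $1\le|\alpha|<q$. On $\partial\Omega$ we have $\nabla\varrho=-|\nabla\varrho|\nu$, so that, uniformly,
\[
\cN f=\eta^{1-q}\big[\chi\,Y^{(q-1)}(0)(-|\nabla\varrho|)^{q-1}p(x,\nu)+o(1)\big].
\]
This and the coarea formula give
\begin{equation}\label{eq:layer}
\Big|\int_{\partial\Omega}\psi\,\cN f\Big|\ge c\eta^{1-q},\qquad \|f\|\le C\eta^{1/2}.
\end{equation}

\emph{The case $\ReLU^k$.} Take $\eta=\delta$, a fixed $\chi$, and $Y\in C_c^\infty(\R)$. Then $\|f\|_j\le C\delta^{1/2-j}$ for integers $j$, and for $j=s$ by interpolation. By Lemma~\ref{lem:sob}, $v=c'\eps\delta^{-1/2}f$ has the required properties if $c'$ is small.

\emph{The case $\tanh$.} For large $L$, take
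\[
\eta=L^{-5/2},\qquad\kappa=L^{-1/2},\qquad N=\lceil L\rceil,\qquad Y(z)=\frac{1-\cos\sqrt z}{z}=\sum_{j\ge0}\frac{(-z)^j}{(2j+2)!}.
\]
We use the Ehrenpreis cutoff \cite[Section 1.4]{hormander}: let $\chi$ be the indicator of the $\kappa/2$-neighborhood of $\Omega_0$, convolved with $N$ mollifiers of radius $\kappa/(2N)$. It is supported within distance $\kappa$ of $\Omega_0$. Placing each derivative on a different mollifier gives $|\partial^\alpha\chi|\le(CL^{3/2})^{|\alpha|}$ for $|\alpha|\le N$. In particular, \eqref{eq:layer} holds.

On a complex polydisc of radius $\kappa$ centered in $\operatorname{supp}\chi$, the value $\varrho/\eta$ lies within $C\kappa/\eta=CL^2$ of $[0,\infty)$. Since $|\operatorname{Im}\sqrt z|^2\le\operatorname{dist}(z,[0,\infty))$, we have $|Y(\varrho/\eta)|\le e^{CL}$ there. Cauchy's estimates and the Leibniz rule give $|\partial^\alpha f|\le e^{CL}(CL^{3/2})^{|\alpha|}$ on $\R^d$ for $|\alpha|\le N$. Hence
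\[
|\hat f(\xi)|\le e^{CL}\min\big\{1,\ (CL^{3/2}/|\xi|)^N\big\}.
\]
For a large constant $M$, the part of $f$ with $|\xi|>ML^{3/2}$ therefore has $C^q$ norm at most $e^{-L}$. Apply Lemma~\ref{lem:band} to the rest, with a constant multiple of $L$ in place of $L$. We obtain $h$ with $\|h\|_\cH\le e^{C_1L}$ and $\|h-f\|_q\le Ce^{-L}$. By \eqref{eq:trace}, $h$ also satisfies \eqref{eq:layer}. Choose $L=\log(1/\eps)/(2C_1)$. Then $\eta\asymp\delta$, and $v=c'\eps\eta^{-1/2}h$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) For $|\alpha|=q$ write $\partial^\alpha=\sum_i(\alpha_i/q)\partial_i\partial^{\alpha-e_i}$. One integration by parts gives
\begin{equation}\label{eq:green}
\Big|\cE(v,h)-\int_{\partial\Omega}\cN v\,\cL h\Big|\le C\|v\|_{q-1}\|h\|_{q+1}.
\end{equation}
The term with $\rho$ is included on the right because $q\ge2$. Thus $Bv$ differs from $\int_{\partial\Omega}\cL_yK(\cdot,y)\cN v(y)\,dS$ by at most $C\|v\|_{q-1}$ in $\cH$. Insert this in $v(t)=v-\int_0^te^{-\tau B}Bv\,d\tau$. Since $e^{-\tau B}$ is a contraction on $\cH$,
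\begin{equation}\label{eq:space}
v(t)=v-\int_{\partial\Omega}G_t(\cdot,y)\,\cN v(y)\,dS(y)+r_t,\qquad\|r_t\|_\cH\le Ct\|v\|_{q-1}.
\end{equation}
Now apply $\cF$ and use \eqref{eq:bern}.

(ii) The three upper bounds follow from \eqref{eq:bern} and \eqref{eq:space}. By Lemma~\ref{lem:sob} or~\ref{lem:band}, the functional $h\mapsto\cL h(x_0)$ is nonzero on $\cH$. The operator $\int_0^te^{-\tau B}d\tau$ is invertible, so $G_t(\cdot,x_0)\ne0$.

Let $\phi\in L^2(\Omega;\mathbb C)$ satisfy $\int_\Omega\phi\,G_t(\cdot,x_0)\ne0$. Apply Lemma~\ref{lem:layer} with $\psi(y)=\int_\Omega\phi\,G_t(\cdot,y)$. The terms $v$ and $r_t$ in \eqref{eq:space} are $o(\eps\delta^{1/2-q})$ in $L^2$, so
\begin{equation}\label{eq:phi}
\sup_{v\in\cV_\eps}\Big|\int_\Omega\phi\,v(t)\Big|\asymp\eps\delta^{\frac12-q}.
\end{equation}
The function $\cF[G_t(\cdot,x_0)]$ is entire and not identically zero. We may therefore take $\phi=e^{-2\pi i\xi\cdot x}$ for almost every $\xi$. The other two lower bounds follow from $|\cF[v(t)](\xi)|\le C\|v(t)\|\le C'(\eps+\|v(t)-v\|_\cH)$.

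(iii) Here $\cE$ is an equivalent inner product on $H^2(\Omega)$. Formula \eqref{eq:flow} defines a bounded map $B:H^2\to\cH$ with $\cE(Bf,g)=\langle Bf,Bg\rangle_\cH$. So $e^{-tB}$ is a self-adjoint contraction for $\cE$ as well as on $\cH$. We claim that
\begin{equation}\label{eq:unif}
\sup_{t\ge0}\|e^{-tB}g\|_3\le C\|g\|_4 .
\end{equation}
For $\ReLU^k$ this follows by interpolation between $H^2$ and $H^k$.

For $\tanh$, let $\|g\|_4=1$. Extend $g$ to $H^4(\R)$, truncate its Fourier transform at $L^{3/2}$, and apply Lemma~\ref{lem:band}. This gives $g_L$ with $\|g-g_L\|_2\le CL^{-3}$ and $\|g_L\|_\cH\le e^{CL}$. Lemma~\ref{lem:inv}, used with a large multiple of $L$, and the two contraction properties give
\[
\|e^{-tB}(g_{2L}-g_L)\|_3\le CL^{5/2}L^{-3}.
\]
Also $\|e^{-tB}g_1\|_3\le C$. Summing over $L=1,2,4,\dots$ proves \eqref{eq:unif}.

Given $\phi\in L^2$, let $g\in H^2$ satisfy $\cE(f,g)=\int f\phi$ for all $f\in H^2$. Then $g^{(4)}=\phi$, so $\|g\|_4\le C\|\phi\|$. Finally $\int\phi\,v(t)=\cE(v,e^{-tB}g)$, and \eqref{eq:green}, \eqref{eq:unif} and \eqref{eq:bern} complete the proof.
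\end{proof}

\section{Proof of Theorem \ref{thm:flow}}

The upper bounds follow from Theorem~\ref{thm:main}(ii) with $\eps=T^{-1/2}$. For the lower bounds, take $\phi=G_t(\cdot,x_0)$ and let $g\in\cH$ represent the functional $v\mapsto\int\phi\,e^{-tB}v$. The function $\Theta(T)=\|e^{-TA}g\|_\cH^2$ is nonincreasing, and $J(T)^2\ge cT\Theta(T)$.

The set $\cV_{T^{-1/2}}$ lies between the ellipsoid $\langle(I+TA)v,v\rangle_\cH\le1$ and its dilate by $\sqrt2$. Also $\int_0^Te^{-2\tau z}d\tau\asymp T/(1+Tz)$ uniformly in $z\ge0$. The spectral theorem and \eqref{eq:phi} therefore give, for large $T$,
\[
\int_0^T\Theta\ \asymp\ T\langle(I+TA)^{-1}g,g\rangle_\cH\ \asymp\ T\sup_{v\in\cV_{T^{-1/2}}}\langle g,v\rangle_\cH^2\ \asymp\ \delta(T^{-1/2})^{1-2q}.
\]

For $\ReLU^k$ the right side is $T^{(2q-1)/(2s)}$. For a large constant $M$ it follows that
\[
MT\,\Theta(T)\ge\int_T^{MT}\Theta\ge T^{(2q-1)/(2s)}.
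\]
For $\tanh$ the right side has order $(\log T)^{5q-5/2}$, which rules out $T\Theta(T)=o((\log T)^{5q-7/2})$.

In both cases the operators $T^{1/2}e^{-tB}e^{-TA}:\cH\to L^2$ have unbounded norms. The last assertion follows from the Banach--Steinhaus theorem and $\|v(T,0)\|\le T^{-1/2}\|v_0\|_\cH$. \qed

\section{Proof of Theorem \ref{thm:as}}\label{app:as}

Here $\Omega$ is an interval and $\cH=H^k(\Omega)$.

\begin{lemma}[Inner product of $\cH$]\label{lem:inner}
There are bounded linear maps $h\mapsto g_h$ from $\cH$ to $L^2$ and $S:\cH\to H^1$ such that, for all $h,\phi\in\cH$,
\[
\langle h,\phi\rangle_\cH=\int_\Omega g_h\phi+\int_\Omega\frac{\beta_h}{D}\,\phi^{(k)},\qquad\beta_h=h^{(k)}+Sh .
\]
\end{lemma}

\begin{proof}
The map $\phi\mapsto(\phi,\phi^{(k)})$ from $\cH$ to $L^2\times L^2$ is bounded below. Its adjoint therefore has a bounded linear right inverse $h\mapsto(g_h,m_h)$, so that $\langle h,\phi\rangle_\cH=\int g_h\phi+\int m_h\phi^{(k)}$. Taking $\phi=K(x,\cdot)$ gives
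\begin{equation}\label{eq:rep}
h(x)=\int_\Omega K(x,y)g_h(y)\,dy+\int_\Omega\partial_y^kK(x,y)m_h(y)\,dy .
\end{equation}

The numbers $wx+b$ and $wy+b$ have opposite signs exactly when $-b/w$ lies between $x$ and $y$. By the symmetry $(w,b)\mapsto(-w,-b)$, the expectation $\E[(wx+b)_+^j(wy+b)_+^j]$ equals
\[
\tfrac12\E[(wx+b)^j(wy+b)^j]+\frac{(-1)^{j+1}}2|x-y|^{2j+1}\int_0^1\tau^j(1-\tau)^jP_j\big(y+\tau(x-y)\big)\,d\tau .
\]
So $K$ is a polynomial plus $|x-y|^{2k-1}\kappa(x,y)$, where $\kappa$ is smooth and $2(-1)^k(2k-1)!\,\kappa(x,x)=D(x)$. Its derivatives of order at most $2k-2$ are continuous, and $\partial_x^{k-1}\partial_y^kK$ jumps by $D$ as $x$ increases through $y$.

Differentiate \eqref{eq:rep} $k$ times. We get $h^{(k)}=Dm_h$ plus integral operators applied to $g_h$ and $m_h$, whose kernels are smooth up to the diagonal on each side. Such operators map $L^2$ boundedly to $H^1$.
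\end{proof}

\begin{lemma}[Boundary values after pre-training]\label{lem:pre}
Let $h\in C^k(\bar\Omega)$ with $h^{(k)}\in B^{1/2}_{2,\infty}(\Omega)$, that is,
\[
\int_{\Omega\cap(\Omega-\eta)}|h^{(k)}(x+\eta)-h^{(k)}(x)|^2dx\le C\eta\qquad(\eta>0).
\]
Put $v_T=e^{-TA}h$ and $\vartheta_j=(k-j)/(2k)$. For $0\le j<k$ and $y\in\partial\Omega$, as $T\to\infty$,
\[
\|v_T\|_j=O\big(T^{-\vartheta_j-1/(4k)}\big),\qquad
T^{\vartheta_j}v_T^{(j)}(y)\to\frac{\ell_j}{\Gamma(1-\vartheta_j)},\qquad
\ell_j=\frac{\nu(y)^{k-j}Q_j\beta_h(y)}{D(y)^{\vartheta_j}} .
\]
\end{lemma}

\begin{proof}
Constants may depend on $h$. We first study $h_\lambda=(I+A/\lambda)^{-1}h$ with $\lambda=\eta^{2k}\to0$.

\emph{Step 1: bounds.} Put $[\phi]^2=\|\phi\|_\cH^2+\lambda^{-1}\|\phi\|^2$. Interpolation and \eqref{eq:trace} give
\begin{equation}\label{eq:scale}
\|\phi\|_j\le C\eta^{k-j}[\phi]\quad(j\le k),\qquad|\phi^{(j)}(y)|\le C\eta^{k-j-1/2}[\phi]\quad(j<k).
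\end{equation}
The function $m=\beta_h/D$ is bounded and lies in $B^{1/2}_{2,\infty}$. Set it to zero within $2\eta$ of the endpoints and mollify at scale $\eta$. The result $m_\eta\in C_c^\infty(\Omega)$ satisfies $\|m-m_\eta\|+\eta\|m_\eta'\|\le C\eta^{1/2}$. Therefore
\[
\langle h,\phi\rangle_\cH=\int g_h\phi+\int(m-m_\eta)\phi^{(k)}-\int m_\eta'\phi^{(k-1)}\le C\eta^{1/2}[\phi].
\]
The function $h_\lambda$ satisfies
\begin{equation}\label{eq:weak}
\lambda^{-1}\int h_\lambda\phi+\langle h_\lambda,\phi\rangle_\cH=\langle h,\phi\rangle_\cH\qquad(\phi\in\cH).
\end{equation}
Taking $\phi=h_\lambda$ gives $[h_\lambda]\le C\eta^{1/2}$. Since $(1+z)e^{-z}\le C/(1+z)$ for $z\ge0$, the spectral theorem yields
\begin{equation}\label{eq:apriori}
[v_T]+[T\partial_Tv_T]\le C[h_\lambda]\le C\eta^{1/2}\qquad(T=1/\lambda).
\end{equation}
With \eqref{eq:scale}, this proves the bound on $\|v_T\|_j$.

\emph{Step 2: rescaling.} Let $y$ be the left endpoint; the right one follows by reflection. By Step~1, the functions $U_\lambda(z)=\eta^{-k}h_\lambda(y+\eta z)$ are bounded in $H^k(0,|\Omega|/\eta)$. Let $U\in H^k(0,\infty)$ be a subsequential limit, in the weak sense on each bounded interval.

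For $\Phi\in C_c^\infty([0,\infty))$, put $\phi(x)=\eta^k\Phi((x-y)/\eta)$ in \eqref{eq:weak}. Apply Lemma~\ref{lem:inner} and divide by $\eta$. The terms with $g_h$ and $g_{h_\lambda}$ are $O(\eta^{k-1/2})$, and $\|Sh_\lambda\|_\infty=O(\eta^{1/2})$. Since $\beta_h$ and $D$ are continuous, the limit is
\[
\int_0^\infty\big(D(y)U\Phi+U^{(k)}\Phi^{(k)}\big)=-\beta_h(y)\Phi^{(k-1)}(0).
\]
The left side is coercive on $H^k(0,\infty)$, so $U$ is unique and the whole family converges. The classical form of this problem is
\[
(-1)^kU^{(2k)}+D(y)U=0,\qquad U^{(k)}(0)=\beta_h(y),\qquad U^{(j)}(0)=0\quad(k<j<2k).
\]

Let $U_*$ have Laplace transform $\zeta^{k-1}/Q(\zeta)$. It decays exponentially and solves $(-1)^kU_*^{(2k)}+U_*=0$. From $Q(\zeta)Q(-\zeta)=1+(-1)^k\zeta^{2k}$ we get
\[
\frac{\zeta^{k-1}}{Q(\zeta)}=\sum_{j=0}^k(-1)^jQ_j\zeta^{-j-1}+O(\zeta^{-2k-1})\qquad(\zeta\to\infty).
\]
So $U_*^{(j)}(0)$ equals $(-1)^jQ_j$ for $j\le k$ and vanishes for $k<j<2k$. Since $Q_k=1$, it follows that
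\[
U(z)=(-1)^k\beta_h(y)D(y)^{-1/2}\,U_*\big(D(y)^{1/(2k)}z\big).
\]
Weak convergence in $H^k(0,1)$ now gives $\lambda^{-\vartheta_j}h_\lambda^{(j)}(y)\to U^{(j)}(0)=\ell_j$ for $j<k$.

\emph{Step 3: from the resolvent to the flow.} Let $f_\lambda(\tau)=\lambda^{-\vartheta_j}v^{(j)}_{\tau/\lambda}(y)$. By \eqref{eq:scale} and \eqref{eq:apriori}, and since $A$ is bounded,
\[
|f_\lambda(\tau)|+\tau|f_\lambda'(\tau)|\le C\tau^{-\vartheta_j}\qquad(\tau>0).
\]
So the family $f_\lambda$ is relatively compact for locally uniform convergence on $(0,\infty)$. Since $h_\lambda=\lambda\int_0^\infty e^{-\lambda T}v_T\,dT$, Step~2 gives, for each $\zeta>0$,
\[
\int_0^\infty e^{-\zeta\tau}f_\lambda(\tau)\,d\tau=\zeta^{-1}\lambda^{-\vartheta_j}h^{(j)}_{\zeta\lambda}(y)\to\ell_j\,\zeta^{\vartheta_j-1}.
\]
As $\vartheta_j<1$, dominated convergence applies. By uniqueness of Laplace transforms, every limit point of $f_\lambda$ equals $\ell_j\tau^{-\vartheta_j}/\Gamma(1-\vartheta_j)$. Taking $\tau=1$ finishes the proof.
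\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
The process $u_{\rm init}$ has a $k$-th mean-square derivative with covariance $(k!\,\sigma_a)^2\E[w^{2k}1_{wx+b>0}1_{wy+b>0}]$. The increments of this derivative over disjoint intervals are independent, and the increment over $I$ has variance $(k!\,\sigma_a)^2\int_IP_k$. It is therefore a random constant plus a Brownian motion composed with a smooth diffeomorphism.

Brownian paths on a bounded interval lie almost surely in $B^{1/2}_{2,\infty}$ \cite{roynette}. This space equals $(L^2,H^1)_{1/2,\infty}$, so it is invariant under smooth diffeomorphisms. Since $u_0^{(k)}\in H^1$, Lemma~\ref{lem:pre} applies almost surely to $h=v_0$.

Set $\beta(y)=\beta_{v_0}(y)$. The functional $h\mapsto h^{(k)}(y)+Sh(y)$ is linear and continuous on $C^k(\bar\Omega)$, so $\beta(y)$ is Gaussian. This functional is not identically zero on $H^{k+1}$, because $Sh(y)$ is bounded in the $H^k$ norm and $h^{(k)}(y)$ is not. By Lemma~\ref{lem:sob}, $H^{k+1}$ is the Cameron--Martin space of $u_{\rm init}$. Hence $\beta(y)$ has positive variance and is almost surely nonzero.

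Lemma~\ref{lem:pre} gives $\|v_T\|\le CT^{-(2k+1)/(4k)}$. The matching lower bound follows from the same lemma and \eqref{eq:trace}:
\[
cT^{-1}\le|v_T(y)|^2\le C\|v_T\|\,\|v_T\|_1\le C\|v_T\|\,T^{-(2k-1)/(4k)} .
\]

Next, $\vartheta=\vartheta_{q-1}$ and $\cN v_T=\nu c_qv_T^{(q-1)}$, while $\|v_T\|_{q-1}=o(T^{-\vartheta})$. Inserting Lemma~\ref{lem:pre} into \eqref{eq:space} gives $T^\vartheta v(T,t)\to V_t$, locally uniformly in $t$.

Finally, the functionals $h\mapsto\cL h(y)$, at the endpoints where $c_q(y)\ne0$, are linearly independent on $H^k$. For $t>0$ the operator $\int_0^te^{-\tau B}d\tau$ is invertible, so the corresponding functions $G_t(\cdot,y)$ are linearly independent too. The coefficient of $G_t(\cdot,x_0)$ in $V_t$ is nonzero. Hence $V_t\ne0$.
\end{proof}

\end{document}
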